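# The Graph Dimension of Linear Ranking Functions to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the graph dimension of *linear ranking functions* from $\mathbb R^n$ to $\{1,\dots,k\}$. Nakamura proved that it lies between $n+k-1$ and $5(n+k-1)$. We show that it is $k+\Theta(n\log(3+k/n))$ for $n\ge3$, and $k+O(1)$ for $n\le 2$. We also determine the constant in the second term. As $k/n\to\infty$, uniformly in $n\ge3$, the graph dimension is

$$k+(1+o(1))\left\lfloor\frac{n-1}{2}\right\rfloor\log_\lambda\frac kn ,$$

where $\lambda=1.3802\ldots$ is the positive root of $\lambda^4=\lambda^3+1$. Sharper risk bounds follow for problems with many ranks.

## 1 Introduction

A *linear ranking function* cuts $\mathbb R^n$ into $k$ layers by parallel hyperplanes and ranks each point by the layer that contains it. It has $n+k-1$ real parameters. Such functions are a standard model in *ordinal regression*, that is, classification with linearly ordered labels [4].

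Rajaram et al. [9] analyzed this class by a version of the VC dimension that does not grow with $k$. Nakamura [7] used the *graph dimension* [8], which is the VC dimension of the associated zero-one losses and bounds the sample complexity of learning [3]. He proved that it is at least $n+k-1$ and less than $5(n+k-1)$. We know of no later improvement of these bounds. They leave open both the coefficient of $k$ and the question of how $n$ and $k$ interact.

In this paper, we answer both questions when $k$ is large compared with $n$. The coefficient of $k$ is exactly 1. However, the excess over $k$ is not bounded by any function of $n$ once $n\ge3$. It has order $n\log(k/n)$, and we find its leading constant.

The excess comes from long sequences of points with consecutive labels. A single inversion anywhere in such a sequence lets a ranking function misrank all of its points. The sequence therefore acts like a bag in multiple-instance learning, where Sabato and Tishby [11] showed that the VC dimension of halfspaces is logarithmic in the bag size. Like their construction, ours combines planar configurations on circles, an idea also related to the independent convex polygons of [10]. The base $\lambda$ is specific to ranking. A learner can avoid three quarters of the requests for an inversion by reordering points with equal labels, and this leads to the equation $\lambda^{-1}+\lambda^{-4}=1$. Most of our work goes into showing that no configuration does better.

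Section 2 fixes the notation. Section 3 states the main theorem and proves the lower and upper bounds. Section 4 gives the resulting risk bounds, and Section 5 lists the remaining questions.

## 2 Linear Ranking Functions

Let $n\ge1$, $k\ge2$ and $K=\{1,\dots,k\}$. The class LR consists of the functions

$$f(\mathbf x)=\min\{r\in K:\mathbf w\cdot\mathbf x<b_r\},$$

where $\mathbf w\in\mathbb R^n$ and $b_1\le\dots\le b_{k-1}<b_k=\infty$. We call $\mathbf w\cdot\mathbf x$ the *score* of $\mathbf x$. For a fixed $\mathbf w$, an assignment of ranks to finitely many points can be produced by some thresholds if and only if the rank is a nondecreasing function of the score.

Throughout, $\lambda$ is the positive root of $\lambda^4=\lambda^3+1$, so $1.3802<\lambda<1.3803$. We put

$$h=\left\lfloor\frac{n-1}2\right\rfloor,\qquad \kappa=\frac kn+3 .$$

We write $\pi$ for the distribution on binary vectors whose coordinates are independent, equal to 0 with probability $\lambda^{-1}$ and to 1 with probability $\lambda^{-4}$. All constants hidden in $O$ and $\Theta$ are absolute.

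Let $\Phi_d(m)=\sum_{i=0}^d\binom mi$. Any $m$ hyperplanes divide $\mathbb R^d$ into at most $\Phi_d(m)$ open cells. We have $\Phi_d(m)\le x^{-d}(1+x)^m$ for $0<x\le1$, and hence $\Phi_d(m)\le(em/d)^d$ for $m\ge d\ge1$.

## 3 Complexity of LR

### 3.1 Graph Dimension Analysis

A *sample* $S$ is a finite list of points of $\mathbb R^n$, each with a label in $K$. A function $f$ *realizes* $A\subseteq S$ if it agrees with the labels exactly on $A$. We call the points of $A$ *accepted* and the other points *rejected*. The sample is *shattered* if each of its subsets is realized by some $f\in\mathrm{LR}$. The *graph dimension* $d_G(\mathrm{LR})$ is the largest size of a shattered sample.

The points of a shattered sample are distinct. Call $\mathbf w$ *generic* if $w_1\neq0$ and all these points have different scores. Every subset can be realized with a generic $\mathbf w$: lower the thresholds slightly, so that no score equals a threshold, and then perturb $\mathbf w$.

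**Theorem 1 (Nakamura [7])** $\;n+k-1\le d_G(\mathrm{LR})<5(n+k-1)$.

Our main result is the following.

**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge3$ and $k\ge2$,*

$$-Cn\ln\ln\kappa\;\le\; d_G(\mathrm{LR})-k-h\log_\lambda\kappa\;\le\; Cn\sqrt{\ln\kappa\,\ln\ln\kappa}.$$

*For $n\le2$, we have $k\le d_G(\mathrm{LR})\le k+C$.*

**Corollary 1** *For $n\ge3$, we have $d_G(\mathrm{LR})=k+\Theta(n\ln\kappa)$. As $k/n\to\infty$, we have $d_G(\mathrm{LR})=k+(1+o(1))h\log_\lambda(k/n)$, uniformly in $n\ge3$.*

(Proof) Since $h\ge n/4$, Theorem 2 gives everything except the lower bound for bounded $\kappa$. That case follows from Theorem 1. □

### 3.2 Lower Bound on the Graph Dimension

Let $2\le i$ and $i+2\le j\le k-1$. A *block* on the labels $i,\dots,j$ consists of two points of label $i$ (the *left pair*), one point $\mathbf z_r$ of label $r$ for each $i<r<j$ (the *singles*), and two points of label $j$ (the *right pair*). The four subsets that contain exactly one point of each pair and no single are called *critical*.

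**Lemma 1** *Suppose that the scores within each pair differ, and that every single scores above the left pair and below the right pair. Let $A^*$ be the critical subset formed by the lowest and the highest point. In each of the following cases, the subset $A$ of the block is realized by a nondecreasing function of the score with values in $\{i-1,\dots,j+1\}$.*

*(a) The scores of the singles strictly increase with the label, and $A\ne A^*$.*

*(b) Some single $\mathbf z_{r+1}$ scores below the single $\mathbf z_r$, and $A$ contains no single.*

(Proof) Accepted points receive their labels. To *raise* or *lower* a rejected point means to give it its label plus one or minus one.

(a) Lower the lowest point if it is rejected, and raise the highest point if it is rejected. The other points, which we call inner, have the labels $i,\dots,j$ in order of score. If some inner point is accepted, fix one, raise the rejected inner points below it, and lower those above it. Otherwise one of the two extreme points is rejected, because $A\neq A^*$. If the lowest point is rejected, lower all inner points. If it is accepted, raise them all. In each case the ranks are nondecreasing.

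(b) In each pair, lower the bottom point if it is rejected and raise the top point if it is rejected. Give a single the rank $r+1$ if its score is at least that of $\mathbf z_r$, and the rank $r$ otherwise. No single receives its own label. The ranks are nondecreasing because $i+1\le r$ and $r+1\le j-1$. □

The next lemma is the usual random construction of a covering family.

**Lemma 2** *Let $t\ge1$ and $N=\lceil2t\lambda^t\rceil$. There is a list of $N$ vectors in $\{0,1\}^t$ with the following property. For all disjoint $T_0,T_1\subseteq\{1,\dots,t\}$ with $|T_0|+4|T_1|\le t$, some vector in the list is 0 on $T_0$ and 1 on $T_1$.*

(Proof) Draw the vectors independently from $\pi$. Each one serves a given $(T_0,T_1)$ with probability $\lambda^{-|T_0|-4|T_1|}\ge\lambda^{-t}$. So the list fails with probability at most $3^te^{-2t}<1$. □

**Theorem 3** *If $n\ge3$, $t\ge1$ is an integer and $k\ge15ht^2\lambda^t$, then $d_G(\mathrm{LR})\ge k-1+ht$.*

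(Proof) We use vectors $\mathbf w=(1,\mathbf y_1,\dots,\mathbf y_h)$ with $\mathbf y_q=(y_{q1},y_{q2})\in\mathbb R^2$, followed by a zero if $n$ is even. Every affine function of $(\mathbf y_1,\dots,\mathbf y_h)$ is the score of a point, so we specify points by their scores.

For each open quadrant of the plane and each vector of Lemma 2, choose a point $P$ of the unit circle in that quadrant, and write $\beta(P)$ for the vector. Choose these $4N$ points, called *sites*, to be distinct. Each $\mathbf y_q$ will be a site. For small $\theta>0$, the function $g_P(\mathbf y)=1-\theta-P\cdot\mathbf y$ is negative at $P$ and positive at every other site.

We build a block for each $(q,a)\in\{1,\dots,h\}\times\{1,\dots,t\}$. List the functions $g_P(\mathbf y_q)$ with $\beta_a(P)=1$ as $g_1,g_2,\dots$, and give the singles the scores

$$0,\quad g_1,\quad g_1+g_2,\quad\dots$$

These scores strictly increase if $\beta_a(\mathbf y_q)=0$. If $\beta_a(\mathbf y_q)=1$, two consecutive ones are inverted.

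Each block needs at most $4N+3$ labels. Place the blocks one after another, leaving one unused label before the first, between any two neighbors, and after the last. The number of labels needed is at most

$$1+ht(4N+4)\le15ht^2\lambda^t\le k .$$

Make it exactly $k$ by appending copies of the constant function 1 to the list of one block. The sample then has $k-(ht+1)+2ht=k-1+ht$ points.

Choose $R$ so that every single has a score of absolute value less than $R-1$, for all choices of sites. In block $(q,a)$, give the left pair the scores $-R$ and $-R+y_{q1}$, and the right pair the scores $R$ and $R+y_{q2}$. Finally, add $4R\nu$ to all scores in the $\nu$th block. Now each block satisfies the assumption of Lemma 1, and the blocks occupy disjoint increasing ranges of scores. Because of the unused labels, the rank assignments given by Lemma 1 combine into one nondecreasing function with values in $K$.

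Let $A$ be a subset of the sample, and fix $q$. Let $T_0$ be the set of those $a$ for which the part of $A$ in block $(q,a)$ is not critical. In each block, the four quadrants for $\mathbf y_q$ make $A^*$ equal to the four different critical subsets. Hence, for some quadrant, the set $T_1$ of those $a$ for which the part of $A$ equals $A^*$ satisfies $4|T_1|\le t-|T_0|$.

By Lemma 2, this quadrant contains a site $\mathbf y_q$ whose vector is 0 on $T_0$ and 1 on $T_1$. If $\beta_a(\mathbf y_q)=0$, then $a\notin T_1$ and Lemma 1(a) applies. If $\beta_a(\mathbf y_q)=1$, then $a\notin T_0$ and Lemma 1(b) applies. Choosing every $\mathbf y_q$ in this way realizes $A$. □

(Proof of the lower bounds in Theorem 2) The case $n\le2$ follows from Theorem 1. For $n\ge3$, let $t\ge0$ be the largest integer with $15t^2\lambda^t\le k/n$. Then $d_G(\mathrm{LR})\ge k-1+ht$, by Theorem 3 if $t\ge1$ and by Theorem 1 if $t=0$. We have $t\le\log_\lambda\kappa$ and $\kappa\le18(t+1)^2\lambda^{t+1}$. Therefore $t\ge\log_\lambda\kappa-O(\ln\ln\kappa)$. □

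### 3.3 Upper Bound on the Graph Dimension

We first show that using a label more than twice gains only $O(n)$ points in total.

**Lemma 3** *Let $S_1,\dots,S_k\subset\mathbb R^n$ be finite. Suppose that for every choice of subsets $A_i\subseteq S_i$ there are a vector $\mathbf w$ and intervals $J_i$ with $A_i=\{\mathbf x\in S_i:\mathbf w\cdot\mathbf x\in J_i\}$ for all $i$. Then $\sum_i\max(|S_i|-2,0)\le35n$.*

(Proof) Choose $\lfloor|S_i|/3\rfloor$ disjoint triples in each $S_i$, and let $m$ be their total number. The sum in question is at most $3m$.

Mark one point in each triple, in any of the $3^m$ ways. Applying the assumption to the unmarked points gives a $\mathbf w$ for which every marked point is strictly the highest or strictly the lowest in its triple. After a perturbation, $\mathbf w$ lies in an open cell of the $3m$ hyperplanes on which two points of a triple have equal scores. Each cell serves at most $2^m$ markings. Hence

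$$1\le(2/3)^m\Phi_n(3m)\le27^n\left(\tfrac23\left(\tfrac{28}{27}\right)^3\right)^m\le27^n(3/4)^m,$$

which gives $3m\le35n$. □

The factor $h$ comes from the next lemma. It is a version of the bound of Aronov, Bern and Eppstein on arrangements of polytopes (see [2]), with the dependence on the dimension made explicit. We use the following consequence of the upper bound theorem [6]: a polytope defined by $m$ inequalities in $\mathbb R^d$ has at most $2\Phi_{\lfloor d/2\rfloor}(m)$ vertices.

**Lemma 4** *Let $U_1,\dots,U_t\subseteq\mathbb R^n$ be cones defined by strict homogeneous linear inequalities, at most $k$ in total. Put $\beta_a(\mathbf w)=0$ if $\mathbf w\in U_a$, and $\beta_a(\mathbf w)=1$ otherwise. On the vectors $\mathbf w$ with $w_1\ne0$ at which none of the defining forms vanishes, $\beta(\mathbf w)$ takes at most $2^{n+1}\Phi_{n-1}(t)\Phi_h(k+n)$ values.*

(Proof) The case $n=1$ is clear, so let $d=n-1\ge1$. By scaling, it suffices to consider the two affine spaces $w_1=\pm1$. Fix one of them and identify it with $\mathbb R^d$.

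Choose a witness for each value of $\beta$, and a closed simplex $\Delta$ containing all the witnesses. Perturb the constant terms of the inequalities so that the signs at the witnesses are unchanged and no $d+1$ of the defining functions have a common zero. Let $\overline U_a$ be defined by the corresponding weak inequalities.

For each value $\beta$, the set

$$R_\beta=\Big(\Delta\cap\bigcap_{\beta_a=0}\overline U_a\Big)\setminus\bigcup_{\beta_a=1}U_a$$

is nonempty and compact. Let $\mathbf y$ be its lexicographically least point, and let $J=\{a:\mathbf y\in\overline U_a\setminus U_a\}$. Then $|J|\le d$.

We claim that $\mathbf y$ is a vertex of $Q_J=\Delta\cap\bigcap_{a\in J}\overline U_a$. Otherwise it is the midpoint of an arbitrarily short segment in $Q_J$. Every inequality of $Q_J$ that is tight at $\mathbf y$ is tight on this segment, so the segment lies in $\overline U_a\setminus U_a$ for all $a\in J$. For $a\notin J$, either $\mathbf y\in U_a$ or $\mathbf y\notin\overline U_a$, and both conditions are open. Thus a short segment lies in $R_\beta$, which contradicts the choice of $\mathbf y$.

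There are at most $\Phi_d(t)$ choices of $J$, and each $Q_J$ has at most $2\Phi_h(k+n)$ vertices. The point $\mathbf y$ determines $\beta$ outside $J$, which leaves at most $2^d$ possibilities. Multiplying these numbers and counting both affine spaces proves the lemma. □

In a general sample, neighboring blocks may share a pair, so they cannot be tested independently. We shall cancel this dependence by a correlated choice of the sequences to reject. The required distribution is a one-dependent process. As in Aaronson et al. [1], we specify it by the probabilities of runs of ones, and the difficulty is to prove that all resulting probabilities are nonnegative.

Define $G_{-1}=G_0=1$ and $G_r=G_{r-1}+(\lambda^3/4)G_{r-2}$ for $r\ge1$. A *run* of a set $T$ of integers is a maximal subset of consecutive elements.

**Lemma 5** *For every $m$ there is a probability distribution $\mu$ of $o\in\{0,1\}^m$ such that, for all $T\subseteq\{1,\dots,m\}$,*

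$$\mu(o_a=1\text{ for all }a\in T)=\prod_{I\text{ a run of }T}\frac1{G_{|I|}}. \tag{1}$$

(Proof) By inclusion–exclusion, (1) defines signed measures of total mass 1, consistent as $m$ varies. We show that every binary word has positive mass.

Put $u_r=1/G_r$. Then $\mu(1^r)=u_r$. A run cannot pass through an unspecified position, so for every word $W$ and every $q\ge0$,

$$\mu(W01^q)=\mu(W)u_q-\mu(W1^{q+1}). \tag{2}$$

Let $\omega=(\lambda^2-1)/(\lambda^2+1)$, $\xi=-\omega$ and $\gamma=1/(1+\omega)$. The recurrence for $G_r$ has the characteristic roots $(1\pm\lambda^2)/2$, and solving it gives

$$u_r=\gamma^{-1}(1-\omega)^{r+1}\sum_{j\ge0}\xi^{j(r+2)}. \tag{3}$$

All numerical estimates below follow from $0.3115<\omega<0.3116$. In particular,

$$\gamma\omega^2<0.07404,\quad \gamma\omega^3<0.0231,\quad 0.007178<\gamma\omega^4<0.00719,\quad \gamma\omega^6<0.0007 .$$

*Good sequences.* For a bounded sequence $y=(y_j)_{j\ge0}$, put $F_\nu(y)=\sum_{j\ge0}\xi^{j\nu}y_j$ and

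$$\zeta(y)=F_3(y)-F_1(y)=\sum_{j\ge1}(-1)^{j+1}(\omega^j-\omega^{3j})y_j .$$

Call $y$ *good* if it satisfies the following three conditions.

(i) $F_1(y)\ge0$.

(ii) $y_1\ge1/2$; $\;0\le y_j\le1$ for even $j\ge2$; and $0.98\le y_j\le1.5$ for odd $j\ge3$.

(iii) $\zeta(y)\ge0.15y_1$.

Under (ii), the terms of $\zeta(y)$ with $j\ge3$ sum to at least $\frac{\omega^3(0.98-\omega)}{1-\omega^2}-\frac{\omega^9}{1-\omega^6}>0.0223$. Hence (ii) implies

$$\zeta(y)\ge0.2812y_1-0.0962y_2+0.0223 . \tag{4}$$

In particular, the constant sequence 1 is good.

Every good $y$ satisfies

$$F_\nu(y)\ge F_3(y)\ge\zeta(y)\ge0.15y_1\ge0.075\qquad(\nu\ge2). \tag{5}$$

Only the first inequality needs an argument. For $\nu\ne3$, consider $F_\nu(y)-F_3(y)=\sum_{j\ge1}(\xi^{j\nu}-\xi^{3j})y_j$. The terms with odd $j$ are nonnegative, and the first is at least $(\omega^3-\omega^5)/2>0.013$. The terms with even $j$ sum to at least $-\omega^6/(1-\omega^6)>-0.001$. This proves (5).

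*An operation that preserves goodness.* Let $y$ be good and $\nu\ge2$. Write $F=F_\nu(y)$ and define the bounded sequence

$$y'_j=1-\gamma\,\xi^{j(\nu-1)}y_j/F\qquad(j\ge0). \tag{6}$$

We show that $y'$ is good. Condition (i) holds because $F_1(y')=\gamma-\gamma F_\nu(y)/F=0$. Condition (ii) follows from (5), as the following cases show.

- For even $j\ge2$, we have $0\le1-y'_j\le\gamma\omega^2/0.075<1$.
- For odd $j\ge3$ and even $\nu$, we have $1\le y'_j\le1+1.5\gamma\omega^3/0.075<1.5$.
- For odd $j\ge3$ and odd $\nu$, we have $1\ge y'_j\ge1-1.5\gamma\omega^6/0.075>0.98$.
- If $\nu=3$, then $y'_1\ge1-\gamma\omega^2/0.15>1/2$. If $\nu\ne3$, then $y'_1\ge1-\gamma\omega^4/0.15>0.95$.

So (4) applies to $y'$ and gives

$$\zeta(y')-0.15y'_1\ge0.1312y'_1-0.0962y'_2+0.0223 .$$

If $\nu\ne3$, the right side is positive, since $y_1'>0.95$ and $y_2'\le1$. If $\nu=3$, then by (6) it is at least

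$$0.0573-(0.00972y_1-0.00069y_2)/F . \tag{7}$$

By (4), (5) and $y_2\le1$, we have both $F\ge0.15y_1$ and $F\ge0.2812y_1-0.0739y_2$. Adding these with weights $0.048$ and $0.0093$ gives $0.0573F\ge0.0098y_1-0.00069y_2$. Thus (7) is nonnegative, and (iii) holds for $y'$.

*Positivity.* We claim that for each word $V$ that is empty or ends in 0, there are $c>0$ and a good $y$ with

$$\mu(V1^r)=c\,(1-\omega)^{r+1}F_{r+2}(y)\qquad\text{for all }r\ge0. \tag{8}$$

By (5), this implies that all words have positive mass.

We use induction on the number of zeros in $V$. For the empty word, (8) is (3) with $y\equiv1$. Suppose that (8) holds for $V$, and let $W=V1^r$. Then $\mu(W)>0$. Substituting (3) and (8) into (2) gives

$$\mu(W01^q)=\gamma^{-1}\mu(W)\,(1-\omega)^{q+1}F_{q+2}(y'),$$

where $y'$ is defined by (6) with $\nu=r+2$. This is (8) for the word $W0$. □

Now let $\Gamma$ be a union of vertex-disjoint directed paths, and write $a\in\Gamma$ for its edges. Draw bits $o_a$ on the edges according to $\mu$, independently on different paths. Independently of $o$, draw independent uniform signs $\delta_i\in\{-1,1\}$ on the vertices. For an edge $a=(i,j)$, put

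$$D_a=\tfrac14(1+\delta_i)(1-\delta_j)\in\{0,1\}.$$

We say that $\beta\in\{0,1\}^\Gamma$ *fits* $(o,\delta)$ if $o_aD_a\le\beta_a\le o_a$ for every edge $a$. Define

$$L(o,\delta)=\sum_{a\in\Gamma}(1-o_a+4o_aD_a).$$

The next identity is a change of measure of the kind used for converse bounds in rate-distortion theory.

**Lemma 6** *Every $\beta\in\{0,1\}^\Gamma$ satisfies $E\big[\lambda^{L(o,\delta)}\,\mathbf 1\{\beta\text{ fits }(o,\delta)\}\big]=1$.*

(Proof) Given $(o,\delta)$, define a random vector $\tilde\beta$ as follows. Put $\tilde\beta_a=0$ if $o_a=0$, put $\tilde\beta_a=1$ if $o_a=D_a=1$, and draw the remaining coordinates from $\pi$. Then

$$\Pr(\tilde\beta=\beta\mid o,\delta)=\pi(\beta)\,\lambda^{L(o,\delta)}\,\mathbf 1\{\beta\text{ fits }(o,\delta)\}.$$

So it suffices to show that $\tilde\beta$ has distribution $\pi$. For every edge set $T$,

$$\Pr(\tilde\beta=1\text{ on }T)=\Pr(o=1\text{ on }T)\;\lambda^{-4|T|}\;E\prod_{a\in T}(1+\lambda^3D_a).$$

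The expectation of $\prod_{a\in J}D_a$ is 0 if two edges of $J$ share a vertex, and is $4^{-|J|}$ otherwise. Expanding the product therefore shows that its expectation factors over the runs of $T$, and that a run of length $r$ contributes $G_r$. By (1), the probability is $\lambda^{-4|T|}$. These probabilities determine the distribution, which is therefore $\pi$. □

We also use Massart's finite class lemma [12, Lemma 26.8]. If $V\subseteq[-1,1]^m$ has at most $M$ elements and $\epsilon$ is a vector of independent uniform signs, then

$$E\max_{\mathbf v\in V}\epsilon\cdot\mathbf v\le\sqrt{2m\ln M}. \tag{9}$$

(Proof of the upper bounds in Theorem 2) Let $S$ be a shattered sample.

*Step 1: reduction to links.* Call a label *large* if it occurs at least twice. A *link* is a pair $(i,j)$ of large labels with $i<j$ such that every label strictly between them occurs exactly once. The points with these intermediate labels are the *singles* of the link. There may be none.

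Let $t$ be the number of links. If two consecutive large labels do not form a link, there is an unused label between them. So the number of large labels exceeds the number of unused labels by at most $t+1$. Together with Lemma 3, this gives

$$|S|\le k+t+1+35n . \tag{10}$$

It remains to bound $t$, and we may assume $t\ge n$. For each large label keep only two points, called the first and second points of its *pair*. The reduced sample is still shattered.

*Step 2: the relevant information about $\mathbf w$.* For generic $\mathbf w$, we define three objects.

- For each endpoint $i$ of a link, $\sigma_i(\mathbf w)$ is $1$ if the first point of its pair scores below the second, and is $-1$ otherwise.
- $X(\mathbf w)$ is the set of links $(i,j)$ for which some point of label $i$ scores above some point of label $i+1$, or some point of label $j-1$ scores above some point of label $j$.
- For each link $a$, $\beta_a(\mathbf w)$ is $0$ if the scores of its singles increase with the label, and is $1$ otherwise.

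The first two objects are determined by at most six comparisons of scores per link. Hence $(\sigma(\mathbf w),X(\mathbf w))$ takes at most $M=\Phi_n(6t)$ values. Since $t\ge n$, both $2^{n+1}$ and $\Phi_{n-1}(t)$ are at most $M$. By Lemma 4, $\beta(\mathbf w)$ takes at most $M^2\Phi_h(k+n)$ values.

*Step 3: making $X(\mathbf w)$ small.* We use a random net, in the sense of [5]. Let $s=\lceil\sqrt{t\ln M}\rceil$, and draw $s$ links independently and uniformly. They miss a given set of more than $s$ links with probability less than $e^{-s^2/t}\le1/M$. So we can fix at most $s$ *reserved* links that meet every set $X(\mathbf w)$ of size greater than $s$.

Delete the reserved links and all links that share an endpoint with them. The remaining $t'\ge t-3s$ links are the edges of a union $\Gamma$ of vertex-disjoint directed paths.

*Step 4: a random subset.* Draw $o$ on the edges of $\Gamma$ as in Lemma 6, and independently draw uniform signs $\epsilon_i$ on its vertices. Define a subset $A$ of the sample as follows.

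- For each reserved link, accept both pairs and all singles.
- At each vertex $i$ of $\Gamma$, accept the first point of the pair if $\epsilon_i=1$, and the second otherwise.
- For each $a\in\Gamma$ with $o_a=0$, accept all its singles.
- Reject all other points.

Let $f$ realize $A$ with a generic $\mathbf w$. Accepted points with different labels are ordered correctly by their scores. So $X(\mathbf w)$ contains no reserved link, and hence $|X(\mathbf w)|\le s$.

Put $\delta_i=\epsilon_i\sigma_i(\mathbf w)$, which equals 1 exactly when the accepted point of pair $i$ is the lower one. We claim that

$$o_aD_a\le\beta_a(\mathbf w)\le o_a\qquad\text{for all }a\in\Gamma\setminus X(\mathbf w). \tag{11}$$

If $o_a=0$, all singles of $a$ are accepted, so $\beta_a(\mathbf w)=0$. Now suppose that $a=(i,j)\notin X(\mathbf w)$ has $o_a=D_a=1$ and $\beta_a(\mathbf w)=0$. Let $\mathbf z_r$ be the rejected point of label $r$, for $i\le r\le j$. The scores of $\mathbf z_i,\dots,\mathbf z_j$ increase.

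Since $\delta_i=1$, the point $\mathbf z_i$ lies above an accepted point of label $i$. As it is rejected, $f(\mathbf z_i)>i$. If $f(\mathbf z_r)>r$, then $f(\mathbf z_{r+1})\ge r+1$, and rejection gives $f(\mathbf z_{r+1})>r+1$. Thus $f(\mathbf z_j)>j$. But $\delta_j=-1$, so $\mathbf z_j$ lies below an accepted point of label $j$. This contradiction proves (11).

*Step 5: counting.* Let $\mathcal T$ be the set of all pairs $(\sigma(\mathbf w),\beta)$, where $\mathbf w$ is generic, $|X(\mathbf w)|\le s$, and $\beta\in\{0,1\}^\Gamma$ agrees with $\beta(\mathbf w)$ outside $X(\mathbf w)$. This set does not depend on $(o,\epsilon)$, and

$$|\mathcal T|\le2^sM^3\,\Phi_h(k+n).$$

By (11), for every outcome $(o,\epsilon)$ there is $(\sigma,\beta)\in\mathcal T$ such that $\beta$ fits $(o,\epsilon\sigma)$, where $\epsilon\sigma$ is the coordinatewise product.

Let $L^*$ be the minimum of $L(o,\epsilon\sigma)$ over the at most $M$ possible vectors $\sigma$. For each fixed $\sigma$, the vector $\epsilon\sigma$ is uniform and independent of $o$. Jensen's inequality and Lemma 6 give

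$$\lambda^{EL^*}\le E\lambda^{L^*}\le\sum_{(\sigma,\beta)\in\mathcal T}E\big[\lambda^{L(o,\epsilon\sigma)}\mathbf 1\{\beta\text{ fits }(o,\epsilon\sigma)\}\big]=|\mathcal T| . \tag{12}$$

On the other hand,

$$L(o,\epsilon\sigma)=t'+\sum_{a=(i,j)\in\Gamma}o_a\big(\epsilon_i\sigma_i-\epsilon_j\sigma_j-\epsilon_i\epsilon_j\sigma_i\sigma_j\big).$$

As $(i,j)$ ranges over the edges of disjoint directed paths, each of the three families $(\epsilon_i)$, $(\epsilon_j)$ and $(\epsilon_i\epsilon_j)$ consists of independent uniform signs. Conditioning on $o$ and applying (9) to each family gives $EL^*\ge t'-3\sqrt{2t\ln M}$. With (12), we obtain

$$t\le\log_\lambda\Phi_h(k+n)+(3+\log_\lambda2)s+3\log_\lambda M+3\sqrt{2t\ln M}. \tag{13}$$

*Step 6: solving the inequality.* Put $\tau=t/n\ge1$. We have $1\le\ln M\le6t$ and $\ln M\le n\ln(6e\tau)$. We also have $\Phi_h(k+n)\le(4e\kappa)^h$, because either $h=0$ or $h\ge n/4$. So (13) implies

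$$\tau\le\frac hn\log_\lambda\kappa+O\big(\sqrt{\tau\ln(6e\tau)}\big). \tag{14}$$

The last term is at most $\tau/2+O(1)$. For $n\le2$ we have $h=0$, and thus $t=O(1)$. For $n\ge3$ we get $\tau=O(\ln\kappa)$, and substituting this into (14) gives

$$t\le h\log_\lambda\kappa+O\big(n\sqrt{\ln\kappa\,\ln\ln\kappa}\big).$$

In both cases, (10) completes the proof. □

## 4 Risk Bounds on Learning LR

We use Vapnik's bound [13, p. 84], which is Theorem 6 in [7]. Suppose that a loss takes values in $[0,B]$, and that the sets $\{(\mathbf x,i):\mathrm{loss}(f(\mathbf x),i)\ge c\}$, for $f\in\mathrm{LR}$ and $0<c<B$, have VC dimension at most $v$. Draw $l\ge v$ independent examples. Then, with probability at least $1-\eta$, the risk $R$ and the empirical risk $R_{\rm emp}$ of every $f\in\mathrm{LR}$ satisfy

$$R\le R_{\rm emp}+\frac{B\mathcal E}2\left(1+\sqrt{1+\frac{4R_{\rm emp}}{B\mathcal E}}\right),\qquad \mathcal E=4\,\frac{v(\ln(2l/v)+1)-\ln(\eta/4)}l . \tag{15}$$

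**Corollary 2** *For the zero-one loss, (15) holds with $B=1$ and $v=k+O(n\ln\kappa)$. For the loss $|f(\mathbf x)-i|$, it holds with $B=k-1$ and $v=2k+35n$.*

(Proof) The first statement follows from Theorem 2. For the second, note that the points with $|f(\mathbf x)-i|<c$ are exactly those whose scores lie in some interval. So Lemma 3 applies to any sample shattered by the level sets of this loss, and such a sample has at most $2k+35n$ points. □

**Remark 1** The corresponding values of $v$ in [7] are $5(n+k-1)$ and $2(n+k-1)\log_2(e(k-1))$. As $k/n\to\infty$, Corollary 2 reduces the first by a factor tending to 5 and removes the logarithmic factor from the second.

## 5 Concluding Remarks

We determined the first two terms of the graph dimension of linear ranking functions as $k/n\to\infty$, and the order of $d_G(\mathrm{LR})-k$ for all $n\ge3$ and $k\ge2$. Two questions remain. The first is the size of the third term, since the two error bounds in Theorem 2 do not match. The second is the leading constant when $k=O(n)$. In that range our error terms have the same order as the main terms, and we claim no improvement on the constants of Theorem 1.
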